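# The Exact Power of Log-Sum-Exp: Density Ratio Matrix Estimation and the Approximate Degree of OR

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much training data the log-sum-exp loss (LSEL) can save in density ratio matrix estimation. The LSEL couples all $K$ classes in a single term, whereas many of its competitors are sums of terms that involve only a few classes. Both kinds of loss can be consistent, so we compare their worst-case asymptotic efficiency. We prove the following. (i) Among proper losses whose terms involve at most $m$ classes, the best efficiency is exactly $1-\varepsilon^2$, where $\varepsilon$ is the error of the best approximation of the Boolean OR of $K-1$ bits by a polynomial of degree $m-1$ that vanishes at the origin. (ii) The logistic loss is optimal among all pairwise losses, with efficiency $4(K-1)/K^2$. (iii) The best efficiency is $\Theta(\min\{1,m^2/K\})$, so about $\sqrt K$ classes per term are necessary and sufficient to match the LSEL within a constant factor. This rate is attained even by a convex loss, but it requires cancellation between terms: sums of proper $m$-class losses reach only $O(m/K)$.

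## 1 Introduction

The matrix sequential probability ratio test (MSPRT) classifies a time series by thresholding a matrix of log-likelihood ratios (LLRs). Miyagawa and Ebihara [1] learn this matrix from data, a task they call density ratio matrix estimation (DRME), by minimizing the LSEL. The strongest competitor in their comparison of losses is the logistic loss, a sum of two-class terms. They attribute the advantage of the LSEL to the larger gradients that it assigns to hard classes.

However, a comparison of gradients does not tell us how large this advantage can be. Nor does it tell us whether a better pairwise loss, or a loss built from triples, would remove it. We therefore ask: *how many classes must one term of a loss see for the loss to be as statistically efficient as log-sum-exp?*

The obvious construction, which averages the LSEL over subsets of $m$ classes, needs $m$ proportional to $K$. We show that the true answer is of order $\sqrt K$, and we find the exact optimum for every $K$ and $m$. The reason is that the gradient of the LSEL computes a soft OR: does *any* class beat the true one? A loss with $m$ classes per term can answer only with a polynomial of degree $m-1$. Conversely, every suitable polynomial can be turned into a proper loss whose curvature it controls exactly.

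This paper makes three contributions.

1. We construct a proper loss from each polynomial $Q$ that vanishes at $0$ and is positive on $\{1,\dots,K-1\}$, and we compute its efficiency exactly (Theorem 3.2).
2. We prove that these losses are optimal among all smooth proper losses with the same number of classes per term, including asymmetric and nonconvex ones (Theorem 3.3).
3. We derive the optimal pairwise and triplewise losses and a square-root law. We show that the law requires cancellation but is compatible with convexity (Sections 3.4.1–3.4.3).

## 2 Related Work

**Pairwise and sampled losses.** The logistic loss of [1] is the one-vs-each bound of Titsias [2]. General pairwise proper losses and their classification regret are studied in [3], and proper losses for estimating several density ratios in [4]. Pairwise logistic regressions can be highly efficient in particular models [5, 6]. Ma and Collins [7] prove consistency of softmax training with sampled negatives and study its efficiency as their number grows. Pu et al. [8] analyze the bias and variance of specific softmax approximations. The closest impossibility result is due to Lin et al. [9]: estimators of the softmax that access only a sampled subset of classes must be biased. We ask what restricted access costs in estimating the *parameters*, optimized over all losses.

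**Efficiency bounds.** Bounding inefficiency by the Kantorovich inequality is classical for least squares [10, 11], and Theorem 3.1 adapts that argument to proper losses. In a similar spirit, Koehler et al. [12] relate the efficiency of score matching to Poincaré constants.

**Polynomial approximation of OR.** The $\sqrt K$ threshold for OR is due to Linial and Nisan [13], in the form of approximate inclusion–exclusion, and to Nisan and Szegedy [14]. The dependence on the error is determined in [15]. Chierichetti et al. [16] use approximate degree to recover choice probabilities of random utility models from small slates. Our losses apply the idea of [13, 16] to Gumbel-perturbed scores, and they are smoothed versions of the rank-weighted losses of [17].

These approximation results control the *values* of a function, whereas efficiency depends on its Hessian in every direction. Our main new step is an identity showing that the same polynomial controls the Hessian with no loss. To our knowledge, the optimal efficiency has not been determined before, even for pairwise losses.

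## 3 Efficiency of Low-Order Losses for DRME

### 3.1 Scores, Losses, and Order

Fix $K\ge3$, put $N:=K-1$, and fix a class prior $\pi$ with positive entries. A score vector $s\in\mathbb R^K$ represents the posterior $p=p(s):=\operatorname{softmax}(s)$ and the LLR matrix $\hat\lambda_{kl}=s_k-s_l-\log(\pi_k/\pi_l)$. We write $D:=\operatorname{diag}(p)$, $F:=D-pp^\top$, and $p(S):=\sum_{k\in S}p_k$.

A *loss* is a function $\ell(s,y)$ that is $C^3$ in $s$ and invariant under $s\mapsto s+c\mathbf 1$. Equivalently, it is a smooth function of the LLR matrix and the label. For $y\in S\subset[K]$, define
$$\ell_S(s,y):=\log\sum_{l\in S}e^{s_l-s_y}.$$
The LSEL is $\ell_{\rm LSEL}:=\ell_{[K]}$, and the logistic loss is $\sum_{l\ne y}\ell_{\{y,l\}}(s,y)$.

**Definition 3.1 (Proper loss).** A loss is *proper* if, for every $s$, the function $s'\mapsto\sum_yp_y(s)\ell(s',y)$ is minimized at $s'=s$, and its Hessian there,
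$$H(s):=\sum_yp_y(s)\nabla^2\ell(s,y),$$
has rank $K-1$.

**Definition 3.2 (Order).** A loss has *order at most $m$* if, for every $y$, $\ell(\cdot,y)$ is a sum of functions that each depend on at most $m$ coordinates of $s$.

The individual terms are arbitrary. They need not be proper, convex, or symmetric, and they need not involve $s_y$. For the LSEL, $H=F$.

### 3.2 Efficiency

A *regular problem* consists of a distribution of $(X^{(1,T)},y)$ with prior $\pi$ and a model $s_t(\theta)=s(X^{(1,t)};\theta)$, $t\in[T]$, that satisfy three conditions.

- **(a)** For some $\theta^*$, $p(s_t(\theta^*))$ is the true posterior given $X^{(1,t)}$ for all $t$.
- **(b)** $s_t$ is $C^3$ in $\theta$. Near $\theta^*$, it and its derivatives up to order three are uniformly bounded.
- **(c)** $A:=\frac1T\sum_t\mathbb E[J_t^\top F_tJ_t]$ is positive definite, where $J_t:=\partial_\theta s_t(\theta^*)$ and $F_t:=F(s_t(\theta^*))$.

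Parameters may be shared across time, as in the M-TANDEM formula of [1]. Given $M$ independent examples, we train on $\frac1{MT}\sum_{i,t}\ell(s(X_i^{(1,t)};\theta),y_i)$. For a proper loss, standard M-estimation theory [18, Theorems 5.41 and 5.42] gives consistent stationary points $\hat\theta_\ell$ with
$$\sqrt M(\hat\theta_\ell-\theta^*)=-B^{-1}\frac1{\sqrt M}\sum_ig_i+o_P(1)\ \Rightarrow\ \mathcal N(0,\Sigma_\ell),\qquad\Sigma_\ell:=B^{-1}VB^{-1}.\tag{1}$$
Here $g:=\frac1T\sum_tJ_t^\top\nabla\ell(s_t,y)$, $V:=\mathbb E[gg^\top]$, and $B:=\frac1T\sum_t\mathbb E[J_t^\top H(s_t)J_t]$, all evaluated at $\theta^*$.

For $T=1$, the LSEL gives the conditional maximum likelihood estimator and $\Sigma_{\rm LSEL}=A^{-1}$. For general $T$, it guarantees $\Sigma_{\rm LSEL}\preceq A^{-1}$, as Theorem 3.1 shows. We use this guarantee as the benchmark.

**Definition 3.3 (Efficiency).** $\operatorname{Eff}(\ell)$ is the largest $c\ge0$ such that $c\,\Sigma_\ell\preceq A^{-1}$ in every regular problem.

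Thus $1/\operatorname{Eff}(\ell)$ is the worst-case factor by which the training set must grow when $\ell$ replaces the LSEL. By the delta method, the bound passes to every differentiable function of $\theta$. This includes the estimated LLRs, and also the error rates and mean hitting time of the MSPRT wherever they are differentiable.

Let $a(\ell)$ and $b(\ell)$ be the infimum and supremum of $v^\top H(s)v/v^\top F(s)v$ over all $s$ and all $v\notin\mathbb R\mathbf 1$.

**Theorem 3.1 (Efficiency from curvature).** *For every proper loss and every $T$,*
$$\operatorname{Eff}(\ell)=\frac{4ab}{(a+b)^2},$$
*where the right-hand side means $0$ if $a=0$ or $b=\infty$. The worst case is approached by problems in which $\Sigma_{\rm LSEL}=A^{-1}$. If $\operatorname{Eff}(\ell)>0$, then also:*

1. *The asymptotic covariance of $\sqrt M(\hat\theta_\ell-\hat\theta_{\rm LSEL})$ is at most $(\operatorname{Eff}(\ell)^{-1}-1)A^{-1}$.*
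2. *For all $s,s'$, with $p=p(s)$ and $p'=p(s')$,*
$$a\,{\rm KL}(p\|p')\le\sum_yp_y\big(\ell(s',y)-\ell(s,y)\big)\le b\,{\rm KL}(p\|p').$$

Appendix A contains the proof. Part 2 needs no regularity or correct specification of the model: the excess risk of any score function lies between $a$ and $b$ times its excess LSEL.

### 3.3 Polynomial LSEL

For $1\le j\le N$, define the *subset LSEL* with $j$ negatives, and an associated polynomial:
$$\ell^{(j)}(s,y):=\binom Nj^{-1}\sum_{S\ni y,\ |S|=j+1}\ell_S(s,y),\qquad Q_j(n):=1-\binom{N-n}j\Big/\binom Nj.$$
The number $Q_j(n)$ is the probability that $j$ randomly chosen wrong classes meet a given set of $n$ wrong classes. Since $Q_j(0)=0$ and $\deg Q_j=j$, every polynomial $Q$ of degree $d\le N$ with $Q(0)=0$ has a unique expansion $Q=\sum_{j\le d}c_jQ_j$. We define the *polynomial LSEL*
$$\ell_Q:=\sum_{j\le d}c_j\,\ell^{(j)}.$$
It has order at most $d+1$. The coefficients $c_j$ may be negative.

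This loss has a simple interpretation. Let $G_1,\dots,G_K$ be independent standard Gumbel variables, let $\Delta_l:=(s_l+G_l)-(s_y+G_y)$, and let $n(u):=\#\{l\ne y:\Delta_l>u\}$. The Gumbel-max identity gives
$$\ell_S(s,y)=\mathbb E\max_{l\in S}\Delta_l=\mathbb E\int_0^\infty\mathbb 1\{\Delta_l>u\text{ for some }l\in S\}\,du.$$
Averaging over $S$ and taking linear combinations, we obtain
$$\ell_Q(s,y)=\mathbb E\int_0^\infty Q(n(u))\,du.\tag{2}$$
The LSEL corresponds to $Q(n)=\mathbb 1\{n\ge1\}$ on $\{0,\dots,N\}$, so it asks whether any class violates the margin. The logistic loss corresponds to $Q(n)=n$, so it counts the violators.

**Theorem 3.2 (Curvature of the polynomial LSEL).** *If $Q(0)=0$ and $Q(1),\dots,Q(N)>0$, then $\ell_Q$ is proper, and*
$$a(\ell_Q)=\min_{1\le n\le N}Q(n),\qquad b(\ell_Q)=\max_{1\le n\le N}Q(n).$$

The proof, in Appendix B, writes $H$ as $\sum_nQ(n)F_n$, where the matrices $F_n$ are positive semidefinite, sum to $F$, and do not depend on $Q$. In particular, the subset LSEL of order $m$ has $a=(m-1)/N$ and $b=1$, so
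$$\operatorname{Eff}(\ell^{(m-1)})=\frac{4(m-1)(K-1)}{(K+m-2)^2}.\tag{3}$$

### 3.4 Optimal Efficiency at Every Order

For $2\le m\le K$, define
$$\varepsilon(K,m):=\min_{\deg Q\le m-1,\ Q(0)=0}\ \max_{1\le n\le K-1}|1-Q(n)|.$$
This is a finite linear program. By symmetrization, its value is the least uniform error in approximating the OR of $K-1$ bits by a polynomial of degree at most $m-1$ that vanishes at the origin.

**Theorem 3.3 (Optimal efficiency).** *The maximum of $\operatorname{Eff}(\ell)$ over all proper losses of order at most $m$ is*
$$\boxed{\,E(K,m)=1-\varepsilon(K,m)^2.\,}$$
*It is attained by $\ell_Q$ for any minimizing $Q$. The upper bound holds already on problems with one unknown parameter that enters the score of only one class.*

The proof is in Appendix C.

#### 3.4.1 Pairs, Triples, and Full Efficiency

**Corollary 3.1.**

1. *The logistic loss is optimal among pairwise losses, and $E(K,2)=4(K-1)/K^2$.*
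2. *An optimal loss of order three is*
$$2\sum_{S\ni y,\,|S|=3}\ell_S-(K-3)\sum_{S\ni y,\,|S|=2}\ell_S.$$
*It has $a=K-1$ and $b=\lfloor K^2/4\rfloor$, so $E(K,3)\sim16/K$.*
3. *$E(K,K-1)=1-(2^{K-1}-1)^{-2}$. The only proper losses with efficiency $1$ are positive multiples of the LSEL plus functions of $y$.*

Part 1 quantifies the comparison made in [1]. Against the benchmark $A^{-1}$, the logistic loss needs at most $K^2/(4(K-1))$ times as much data as the LSEL. This factor is sharp, and no other pairwise loss improves it. Part 2 shows that the optimal triplewise loss *subtracts* the logistic loss.

#### 3.4.2 Square-Root Law

**Corollary 3.2.** *Let $x:=(m-1)^2/(K-1)$. Then*
$$E(K,m)\ge\tanh^2\!\Big(2(m-1)\operatorname{artanh}\tfrac1{\sqrt{K-1}}\Big)\ge\tanh^2(2\sqrt x),$$
*and $E(K,m)\le4x(1-x)$ whenever $x\le1/2$.*

Hence $E(K,m)=\Theta(\min\{1,m^2/K\})$. More precisely, $E(K,m)\sim4x$ when $m/\sqrt K\to0$, and $E(K,m)\to1$ when $m/\sqrt K\to\infty$. Both corollaries are proved in Appendix D.

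#### 3.4.3 Cancellation and Convexity

Most low-order losses in use are proper term by term. Call $\ell$ *termwise proper of order $m$* if
$$\ell(s,y)=\sum_{S\ni y,\ |S|\le m}f_S(s_S,y),$$
where each $f_S$ is a loss on the classes in $S$ that satisfies the minimization condition of Definition 3.1. Such losses cannot achieve the square-root law.

**Theorem 3.4 (Cancellation is necessary).** *If a proper loss is termwise proper of order $m$, then $\operatorname{Eff}(\ell)\le4e(m-1)/(K-1)$.*

By (3), this is sharp up to a constant factor. Negative coefficients might be expected to destroy convexity, but they need not. Following the usage in [1], call a loss *guess-averse* if $\ell(s,y)<\ell(0,y)$ whenever $s_y>s_l$ for all $l\ne y$.

**Theorem 3.5 (Convexity is compatible).** *Let $3\le m\le K$ and $r:=\lfloor m/3\rfloor$. There is a convex, guess-averse, proper loss of order at most $m$ with*
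$$\operatorname{Eff}(\ell)\ge\frac{r^2}{r^2+9(K-1)}.$$

Both theorems are proved in Appendix E.

## 4 Numerical Comparison

Table 1 evaluates (3) and the two corollaries at the class counts of the datasets in [1]. The entries come from these formulae, and no experiment is involved.

**Table 1: Worst-case efficiency relative to the LSEL.**

| Classes $K$ | Order $m$ | Subset LSEL | Optimum $E(K,m)$ |
|---|---|---|---|
| 10 (NMNIST) | 2 | 0.360 | 0.360 |
| | 3 | 0.595 | 0.779 |
| 51 (HMDB51) | 2 | 0.077 | 0.077 |
| | 3 | 0.148 | 0.265 |
| | 8 | 0.431 | ≥ 0.928 |
| 101 (UCF101) | 2 | 0.039 | 0.039 |
| | 3 | 0.077 | 0.145 |
| | 11 | 0.331 | ≥ 0.930 |
| | 21 | 0.556 | ≥ 0.998 |

With 10 classes, the LSEL saves at most a factor of 2.78 over the logistic loss. With 101 classes, the factor can be 25.5. In the latter case, a polynomial LSEL reaches efficiency 0.93 with 11 classes per term, whereas the subset LSEL needs 60.

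## 5 Conclusion

The worst-case statistical advantage of log-sum-exp over low-order losses is determined exactly by the approximation error of OR. Pairwise losses lose a factor of about $K/4$, and the logistic loss is the best of them. Signed combinations of log-sum-exp terms recover a constant fraction of the efficiency at order $\sqrt K$, and no proper loss does so at a smaller order of magnitude.

# Appendix

## A Proof of Theorem 3.1

We prove two lemmas and then combine them. Every proper loss satisfies the stationarity condition
$$\sum_yp_y(s)\nabla\ell(s,y)=0\quad\text{for all }s.\tag{4}$$

**Lemma A.1 (The Hessian determines the loss).** *If a loss satisfies (4), then $H\mathbf 1=0$ and*
$$\nabla\ell(s,y)=-H(s)e_y/p_y.\tag{5}$$
*Moreover, let $p=p(s)$, $p'=p(s')$, $p^u:=p+u(p'-p)$, and $v^u:=\operatorname{diag}(p^u)^{-1}(p'-p)$. Then*
$$\sum_yp_y\big(\ell(s',y)-\ell(s,y)\big)=\int_0^1u\,(v^u)^\top H(\log p^u)\,v^u\,du.\tag{6}$$

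*Proof.* Shift invariance gives $H\mathbf 1=0$. Differentiating $\sum_ke^{s_k}\nabla\ell(s,k)=0$ with respect to $s_y$ gives (5). The path $\log p^u$ has velocity $v^u$, and $\operatorname{diag}(p^u)^{-1}p=\mathbf 1-uv^u$. Hence (5) yields
$$\sum_yp_y\nabla\ell(\log p^u,y)=uH(\log p^u)v^u.$$
Integrating along the path proves (6). ∎

Because $D^{-1}F=I-\mathbf 1p^\top$, we have $HD^{-1}F=H$ and $FD^{-1}F=F$. Equation (5) therefore gives
$$\sum_yp_y\nabla\ell\,\nabla\ell^\top=HD^{-1}H,\qquad\sum_yp_y\nabla\ell\,\nabla\ell_{\rm LSEL}^\top=H.\tag{7}$$

**Lemma A.2 (Hard problems).** *Let $\ell$ be proper. For $i=1,2$, take $s^{(i)}$ and $v_i$ with $v_i^\top F(s^{(i)})v_i=1$, and put $\mu_i:=v_i^\top H(s^{(i)})v_i>0$. For every $T$, there is a regular problem with scalar $\theta$ in which*
$$\Sigma_{\rm LSEL}=A^{-1},\qquad\frac{A^{-1}}{\Sigma_\ell}\le\frac{4\mu_1\mu_2}{(\mu_1+\mu_2)^2}.$$
*In this problem, $\theta$ moves the scores only along $v_1$ and $v_2$.*

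*Proof.* Let $\omega_1:=\mu_2/(\mu_1+\mu_2)$, $\omega_2:=1-\omega_1$, and $0<\eta<\min_k\pi_k$. Let all frames equal one variable $X\in\{0,\pm1,\pm2\}$, with $P(X=i)=P(X=-i)=\eta\omega_i/2$ for $i=1,2$. Set $\theta^*=0$ and
$$s(\pm i;\theta):=s^{(i)}\pm\theta v_i,\qquad s(0;\theta):=\log\frac{\pi-\eta\sum_i\omega_ip(s^{(i)})}{1-\eta}.$$
Draw $y$ from $p(s(X;0))$. The prior is then $\pi$, and
$$A=\eta,\qquad B=\frac{2\eta\mu_1\mu_2}{\mu_1+\mu_2}.$$
The Cauchy–Schwarz inequality gives
$$(v^\top Hv)^2=(v^\top HD^{-1}Fv)^2\le(v^\top HD^{-1}Hv)(v^\top Fv).$$
Thus $V\ge\eta(\omega_1\mu_1^2+\omega_2\mu_2^2)=\eta\mu_1\mu_2$ by (7). Substituting into $A^{-1}/\Sigma_\ell=B^2/(AV)$ proves the bound. For the LSEL, $V=B=A$. ∎

*Proof of Theorem 3.1.* Letting $\mu_1\to a$ and $\mu_2\to b$ in Lemma A.2 shows that $\operatorname{Eff}(\ell)\le c:=4ab/(a+b)^2$. This settles the cases $a=0$ and $b=\infty$, so assume $0<a\le b<\infty$.

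The matrix $\Pi:=D^{-1/2}FD^{-1/2}$ is the orthogonal projection onto $(\sqrt p)^\perp$. The matrix $\Gamma:=D^{-1/2}HD^{-1/2}$ satisfies $\Gamma=\Pi\Gamma\Pi$ and $a\Pi\preceq\Gamma\preceq b\Pi$. Therefore $(\Gamma-a\Pi)(b\Pi-\Gamma)\succeq0$, which means
$$HD^{-1}H\preceq(a+b)H-abF.$$
Let $\bar V:=\frac1T\sum_t\mathbb E[J_t^\top H_tD_t^{-1}H_tJ_t]$. Jensen's inequality in $t$ and (7) give $V\preceq\bar V$. Consequently,
$$V\preceq\bar V\preceq(a+b)B-abA\preceq c^{-1}BA^{-1}B.\tag{8}$$
The last step holds because the difference of its two sides is $ab\,CA^{-1}C\succeq0$, with $C:=\frac{a+b}{2ab}B-A$. Hence $\Sigma_\ell\preceq c^{-1}A^{-1}$, and $\operatorname{Eff}(\ell)=c$.

For part 1, the influence function of $\hat\theta_\ell-\hat\theta_{\rm LSEL}$ is $-\frac1T\sum_t\psi_t$ by (1), where
$$\psi_t:=B^{-1}J_t^\top\nabla\ell(s_t,y)-A^{-1}J_t^\top\nabla\ell_{\rm LSEL}(s_t,y).$$
By Jensen's inequality, (7), and (8), its covariance is at most
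$$\frac1T\sum_t\mathbb E[\psi_t\psi_t^\top]=B^{-1}\bar VB^{-1}-A^{-1}\preceq(c^{-1}-1)A^{-1}.$$
For part 2, insert $aF\preceq H\preceq bF$ into (6). With $H=F$, the left-hand side of (6) equals ${\rm KL}(p\|p')$. ∎

## B Proof of Theorem 3.2

We have $\sum_{y\in S}p_y\nabla\ell_S(s,y)=0$ for every $S$, so $\ell_Q$ satisfies (4). Fix $s$ and $v$. For nonempty $S$, define
$$W(S):=\min_{c\in\mathbb R}\sum_{k\in S}p_k(v_k-c)^2=\frac1{p(S)}\sum_{\{k,l\}\subset S}p_kp_l(v_k-v_l)^2.\tag{9}$$
The first form shows that $W$ is nondecreasing under inclusion. Also, $W([K])=v^\top Fv$, and $W$ vanishes on singletons.

The quantity $v^\top\nabla^2\ell_S\,v$ is the variance of $v$ under $p(\cdot\mid S)$, which equals $W(S)/p(S)$. Therefore the Hessian $H_j$ of $\ell^{(j)}$ satisfies
$$v^\top H_jv=\binom Nj^{-1}\sum_{|S|=j+1}W(S).\tag{10}$$

Give each class $k$ an independent exponential lifetime with rate $p_k$. Let $R(u)$ be the set of classes alive at time $u$, and let $R_n$ be the set alive after the $n$-th death. Put $w_n:=\mathbb E\,W(R_n)$. Since the sets $R_n$ are nested,
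$$v^\top Fv=w_0\ge w_1\ge\dots\ge w_N=0.$$

**Lemma B.1 (Hessian identity).** *The Hessian $H_Q$ of $\ell_Q$ satisfies*
$$v^\top H_Qv=\sum_{n=1}^NQ(n)\,(w_{n-1}-w_n).$$

*Proof.* By linearity, it suffices to treat $Q=Q_j$. Since $P(S\subset R(u))=e^{-up(S)}$,
$$\frac1{p(S)}=\mathbb E\int_0^\infty\mathbb 1\{S\subset R(u)\}\,du.$$
Insert this into the second form of (9), and sum over $S$. Each pair in $R(u)$ lies in $\binom{|R(u)|-2}{j-1}$ subsets of $R(u)$ of size $j+1$. Thus
$$\sum_{|S|=j+1}W(S)=\mathbb E\int_0^\infty\binom{|R(u)|-2}{j-1}\,p(R(u))\,W(R(u))\,du,$$
where the integrand is zero when $|R(u)|\le1$.

Given $R_n$, the time until the next death has mean $1/p(R_n)$. Also, $|R_n|=N+1-n$. The right-hand side therefore equals
$$\sum_{n=0}^{N-1}\binom{N-1-n}{j-1}w_n.$$
By Pascal's rule, $\binom{N-1-n}{j-1}/\binom Nj=Q_j(n+1)-Q_j(n)$. Hence (10) becomes
$$v^\top H_jv=\sum_{n=0}^{N-1}\big(Q_j(n+1)-Q_j(n)\big)w_n.$$
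Summation by parts, with $Q_j(0)=0$ and $w_N=0$, finishes the proof. ∎

*Proof of Theorem 3.2.* The weights $w_{n-1}-w_n$ are nonnegative and sum to $v^\top Fv$. Lemma B.1 thus gives
$$\Big(\min_{1\le n\le N}Q(n)\Big)F\preceq H_Q\preceq\Big(\max_{1\le n\le N}Q(n)\Big)F.$$
So $H_Q$ is positive semidefinite with rank $K-1$, and (6) shows that $\ell_Q$ is proper.

It remains to show that both bounds are sharp. For $z\in\{0,1\}^N$ and $\rho>0$, define the test scores
$$s^\rho(z):=\big(\rho(2z_1-1),\dots,\rho(2z_N-1),\,0\big).$$
As $\rho\to\infty$, we have $1-p_K\to{\rm OR}(z)$. For any proper loss, (5) and $F_{KK}=p_K(1-p_K)$ give
$$\gamma_\rho(z):=-\frac{\partial\ell}{\partial s_K}\big(s^\rho(z),K\big)=\frac{H_{KK}}{F_{KK}}\,(1-p_K).\tag{11}$$
For $S\ni K$, the derivative $-\partial_{s_K}\ell_S(s^\rho(z),K)=1-p_K/p(S)$ tends to $1$ if $S$ contains an $l$ with $z_l=1$, and to $0$ otherwise. For $\ell=\ell_Q$, it follows that $\gamma_\rho(z)\to Q(|z|)$, where $|z|:=\sum_lz_l$. Thus $H_{KK}/F_{KK}\to Q(|z|)$ for every $z\ne0$. ∎

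## C Proof of Theorem 3.3

*Achievability.* The polynomial $2n/K$ shows that $\varepsilon:=\varepsilon(K,m)<1$. A minimizing $Q$ takes values in $[1-\varepsilon,1+\varepsilon]$ on $\{1,\dots,N\}$. By Theorems 3.1 and 3.2, $\ell_Q$ is proper, has order at most $m$, and satisfies $\operatorname{Eff}(\ell_Q)\ge1-\varepsilon^2$.

*Converse.* Let $\ell$ be any proper loss of order at most $m$. Let $\alpha$ and $\beta$ be the infimum and supremum of $H_{KK}/F_{KK}$ over $s$. Apply Lemma A.2 with $v_1,v_2$ proportional to $e_K$, so that the parameter enters only the score of class $K$. This gives
$$\operatorname{Eff}(\ell)\le\frac{4\alpha\beta}{(\alpha+\beta)^2}=1-\Big(\frac{\beta-\alpha}{\beta+\alpha}\Big)^2.\tag{12}$$
If $\alpha=0$ or $\beta=\infty$, the efficiency is zero. Assume otherwise.

Consider the difference quotient
$$z\mapsto\frac{\ell(s^\rho(z),K)-\ell(s^\rho(z)+he_K,K)}h.$$
Terms of $\ell(\cdot,K)$ that do not involve $s_K$ cancel. Each remaining term depends on at most $m-1$ bits of $z$. The quotient is therefore a polynomial of degree at most $m-1$ on $\{0,1\}^N$. These polynomials form a finite-dimensional, hence closed, space. Letting $h\to0$ shows that the function $\gamma_\rho$ in (11) also has degree at most $m-1$.

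By (11), $\alpha(1-p_K)\le\gamma_\rho(z)\le\beta(1-p_K)$. Along a subsequence $\rho\to\infty$, the functions $\gamma_\rho$ therefore converge to a polynomial $\gamma$ of degree at most $m-1$ with
$$\gamma(0)=0,\qquad\alpha\le\gamma(z)\le\beta\quad(z\ne0).$$
Now symmetrize as in [19]. The average of a multilinear monomial of degree $k$ over $\{|z|=n\}$ is $\binom nk/\binom Nk$. Hence the average of $\gamma$ over $\{|z|=n\}$ is a polynomial $Q(n)$ of degree at most $m-1$, with $Q(0)=0$ and $\alpha\le Q(n)\le\beta$ for $1\le n\le N$.

The polynomial $2Q/(\alpha+\beta)$ shows that $\varepsilon\le(\beta-\alpha)/(\beta+\alpha)$. Inequality (12) now gives $\operatorname{Eff}(\ell)\le1-\varepsilon^2$. ∎

## D Proofs of Corollaries 3.1 and 3.2

By Theorems 3.1–3.3, finding $E(K,m)$ amounts to maximizing the ratio $\min Q/\max Q$ on $\{1,\dots,N\}$, over polynomials of degree at most $m-1$ that are positive there and vanish at $0$.

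*Proof of Corollary 3.1.* (1) For $m=2$, the only candidate up to scale is $Q(n)=n$. It has $a=1$ and $b=K-1$, and $\ell_Q=N\ell^{(1)}$ is the logistic loss.

(2) The sum over triples corresponds to $\binom N2Q_2(n)=n(2K-3-n)/2$, and the sum over pairs corresponds to $n$. The displayed loss is therefore $\ell_Q$ with $Q(n)=n(K-n)$. Its minimum $K-1$ is attained at $1$ and $N$, and its maximum $\lfloor K^2/4\rfloor$ at $\lfloor K/2\rfloor$. For $K=3$, these values coincide and $Q$ is optimal.

For $K\ge4$, suppose that $\tilde Q$ has a strictly better ratio. Rescale it so that its values on $\{1,\dots,N\}$ lie strictly between $K-1$ and $\lfloor K^2/4\rfloor$. Then $\tilde Q-Q$ has signs $+,-,+$ at $1,\lfloor K/2\rfloor,N$, and it vanishes at $0$. It is thus a nonzero polynomial of degree at most two with three roots, a contradiction.

(3) A function $P=1-Q$ on $\{0,\dots,N\}$ has degree at most $N-1$ if and only if $\sum_n(-1)^n\binom NnP(n)=0$. With $P(0)=1$, this forces $\max_{n\ge1}|P(n)|\ge1/(2^N-1)$. Equality holds for $P(n)=(-1)^{n+1}/(2^N-1)$, $n\ge1$.

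Finally, efficiency $1$ means $H=aF$ for a constant $a>0$. By (5), this is equivalent to $\nabla\ell=a\nabla\ell_{\rm LSEL}$. ∎

*Proof of Corollary 3.2.* We use the classical estimates behind [13, 14]. Put $d:=m-1$, and let $T_d$ be the Chebyshev polynomial. The choice
$$Q(n):=1-T_d\Big(\frac{N+1-2n}{N-1}\Big)\Big/T_d\Big(\frac{N+1}{N-1}\Big)$$
gives
$$\varepsilon\le\frac1{T_d\big(\frac{N+1}{N-1}\big)}=\frac1{\cosh\big(2d\operatorname{artanh}N^{-1/2}\big)}.$$
The lower bounds follow from $1-\cosh^{-2}=\tanh^2$ and $\operatorname{artanh}u\ge u$.

For the upper bound, let $Q$ be optimal, with minimum $a$ and maximum $b$ on $\{1,\dots,N\}$. Put $\Lambda:=\max_{[0,N]}|Q'|$. On $[0,N]$, the values of $Q$ lie in $[-\Lambda/2,\,b+\Lambda/2]$. Markov's inequality states that a polynomial of degree $d$, whose values on $[0,N]$ lie in an interval of length $L$, has derivative at most $d^2L/N$ in absolute value there. Hence $\Lambda\le x(b+\Lambda)$.

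Since $a\le Q(1)-Q(0)\le\Lambda$, we obtain $a/b\le x/(1-x)$, which is at most $1$ for $x\le1/2$. The function $u\mapsto4u/(1+u)^2$ is increasing on $[0,1]$, so $E(K,m)\le4x(1-x)$. ∎

## E Proofs of Theorems 3.4 and 3.5

*Proof of Theorem 3.4.* Use the notation of Appendix C, with $0<\alpha\le\beta<\infty$, and put $d:=m-1$. We have $\gamma_\rho=\sum_{S\ni K}\gamma^S$, where $\gamma^S(z):=-\partial_{s_K}f_S(s^\rho(z)_S,K)$ depends only on the bits in $S\setminus\{K\}$. The Hessian of each $f_S$ in Definition 3.1 is positive semidefinite, so (5) applied to $f_S$ gives $\gamma^S\ge0$.

Let the bits of $z$ be independent Bernoulli$(1/d)$ variables. For each $l\in S\setminus\{K\}$, the probability that $z$ agrees with $e_l$ on $S\setminus\{K\}$ is at least $\frac1d(1-\frac1d)^{d-1}\ge\frac1{ed}$. These events are disjoint. Therefore
$$\beta\ge\mathbb E\,\gamma_\rho(z)\ge\frac1{ed}\sum_{l=1}^N\sum_{S\ni l,K}\gamma^S(e_l)\ge\frac1{ed}\sum_{l=1}^N\big(\gamma_\rho(e_l)-\gamma_\rho(0)\big).$$
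The last step uses $\gamma^S(e_l)=\gamma^S(0)$ for $l\notin S$, and $\gamma^S(0)\ge0$ for $l\in S$.

As $\rho\to\infty$, (11) gives $\gamma_\rho(0)\to0$ and $\liminf\gamma_\rho(e_l)\ge\alpha$. Thus $\alpha/\beta\le ed/N$. By (12), $\operatorname{Eff}(\ell)\le4\alpha/\beta\le4ed/N$. ∎

*Proof of Theorem 3.5.* For $\xi=\sin^2\varphi\in[0,1]$, consider the normalized Fejér kernel
$$U(\xi):=\frac{\sin^2r\varphi}{r^2\sin^2\varphi}=\frac1{r^2}\sum_{|j|<r}(r-|j|)\cos2j\varphi.$$
It is a polynomial of degree $r-1$ in $\xi$, with $U(0)=1$ and $0\le U(\xi)\le\min\{1,1/(r^2\xi)\}$. From $\cos2j\varphi\ge1-2j^2\xi$ and $\sum_{|j|<r}(r-|j|)j^2=r^2(r^2-1)/6$, we also obtain $U(\xi)\ge1-r^2\xi/3$.

For integers $0\le n\le N$, define
$$q_k:=U\Big(\frac{k-1}N\Big)^3,\qquad Q(n):=\sum_{k=1}^Nq_k\min\{n,k\}=n\sum_{k=1}^Nq_k-\sum_{k=1}^n(n-k)q_k.$$
The last form shows that $Q$ is a polynomial of degree at most $3(r-1)+2\le m-1$ with $Q(0)=0$. It is positive and nondecreasing on $\{1,\dots,N\}$. Hence $\ell_Q$ is proper and has order at most $m$.

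The integral $\int_0^\infty\min\{n(u),k\}\,du$ is the sum of the $k$ largest values of $\max\{\Delta_l,0\}$, $l\ne y$. This sum is convex in $s$ and nondecreasing in each $s_l-s_y$. By (2), $\ell_Q$ is a nonnegative combination of the expectations of these sums, so it is convex. The term with $k=1$ is the LSEL, which has weight $q_1=1$ and is strictly increasing in each $s_l-s_y$. Thus $\ell_Q$ is guess-averse.

Finally, Theorem 3.2 gives
$$\frac ba-1=\frac{\sum_{i=0}^{N-1}i\,U(i/N)^3}{\sum_{i=0}^{N-1}U(i/N)^3}.$$
Put $L:=N/r^2\le N$. At least $L$ of the indices satisfy $i\le L$, and each of them has $U(i/N)\ge2/3$. The denominator is therefore at least $8L/27$.

The numerator is at most $\sum_{i\ge1}\min\{i,L^3/i^2\}$. If $L\ge1$, this sum of a unimodal function is at most its integral plus its maximum, namely $\frac32L^2+L\le\frac52L^2$. If $L<1$, it is at most $\frac{\pi^2}6L^3\le\frac52L^2$.

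Hence $b/a\le1+9L$. Since $4ab/(a+b)^2\ge a/b$, the theorem follows. ∎

## F Supplementary Discussion

**Per-class normalization.** Our objective averages over examples, and with the LSEL it is the modified LSEL of [1] with a known prior. The main text of [1] instead averages within each class. For a uniform prior, this replaces $V$ in (1) by $\mathbb E\operatorname{Cov}(g\mid y)\preceq V$. In the problems of Lemma A.2, the symmetry $X\mapsto-X$ gives $\mathbb E[g\mid y]=0$, so the two matrices coincide. The efficiency in Definition 3.3 is therefore the same for both normalizations.

**Scope of the comparison.** Efficiency is a worst-case quantity, asymptotic in $M$ for fixed $K$. The hard problems use highly nonuniform posteriors, and the gap on a particular dataset can be much smaller. For $T>1$, the benchmark is the guarantee $A^{-1}$, which the LSEL may beat on individual problems. Methods that learn an additional normalizing function use losses that are not shift invariant, and they fall outside our setting.

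**Computation.** The polynomial LSEL sums over many subsets with coefficients of both signs. Subsampling its terms can have large variance, and we do not claim faster training. The upper bound on efficiency does apply to sampled losses, since the mean of a loss that reads $m$ sampled scores has order at most $m$. Whenever that mean is proper, no amount of resampling per example raises its efficiency above $1-\varepsilon(K,m)^2$.
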